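# Practical sample-and-hold stabilization of non-Lipschitz systems under approximate optimizers: a sharp regularity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control Lyapunov function (CLF) can be turned into a sample-and-hold stabilizer by inf-convolution. This design is known to tolerate inexact optimization when the dynamics and the CLF are locally Lipschitz and the CLF has uniform Dini derivatives. The present work admits locally bounded, possibly discontinuous dynamics and lower semicontinuous CLFs. Its one additional assumption compares the oscillation of the CLF over a small distance with the time that two trajectories with a common initial state and input need to separate by that distance. Under this assumption, an inf-convolution feedback with a kernel adapted to the plant achieves semi-global practical stabilization under approximate optimizers. For classes defined by concave moduli of continuity, $\omega$ for the dynamics and $m$ for the CLF, the result is exact: the whole class is stabilizable if and only if $\liminf_{s\to0^+} m(s)/\int_0^s dt/\omega(t)=0$. For Hölder classes, the two exponents must add up to more than one.

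## I. Introduction

Controllable systems need not admit continuous static stabilizers [3]. Clarke, Ledyaev, Sontag and Subbotin [5] overcame this obstruction by a discontinuous feedback, computed from the inf-convolution of a continuous CLF and applied in sample-and-hold mode. Robustness to measurement errors proportional to the sampling period was shown in [4], [18]. Osinenko, Beckenbach and Streif [12] proved that the optimization problems in this feedback may be solved approximately, provided that the CLF is locally Lipschitz and its difference quotients converge locally uniformly. Schmidt, Osinenko and Streif [16] weakened the uniformity requirement and included noise; see also the survey [13].

All these works assume dynamics that are locally Lipschitz in the state, which excludes, for instance, dry friction. Merely continuous dynamics were treated in [10] with semiconcave Lyapunov functions. For finite-horizon differential games, Kryazhimskii [9] replaced the Lipschitz condition by uniqueness of the motions under relaxed controls.

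This work shows that neither continuity of the dynamics nor uniqueness of trajectories is needed, as long as the CLF is regular enough relative to the plant. The required balance is determined exactly in terms of moduli of continuity. The main theorem of [12] is a special case.

Several ingredients are classical:

- Auxiliary functions of two states that certify uniqueness go back to Okamura [11].
- Non-quadratic penalties and Osgood conditions occur in comparison proofs for viscosity solutions [7], [14].
- Inflating the dynamics before smoothing is a standard step in converse Lyapunov theory [6].
- Approximate minimizers are handled in the manner of Borwein and Preiss [1].
- The counterexample in Theorem 2 builds on the observation of Pliś [15] that relaxed trajectories of non-Lipschitz systems need not be approximable by ordinary ones.

Section II describes the setting and Section III states the goal and the main assumption. The results are proved in Section IV, their hypotheses are examined in Section V, and Section VI treats a system with friction.

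*Notation*: $\mathcal B_R(x)$ is the closed ball of radius $R$ about $x$, and $\mathcal B_R:=\mathcal B_R(0)$. The closed convex hull is written $\overline{\mathrm{co}}$. A *modulus* is a continuous, concave, non-decreasing function on $[0,\infty)$ that vanishes exactly at $0$. For a modulus $\omega$, put
$$I_\omega(s):=\int_0^s\frac{dt}{\omega(t)}\in(0,\infty].$$
A finite number divided by $\infty$ is $0$.

## II. Preliminaries

The plant is
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb U, \tag{Sys}$$
where $\mathbb U$ is a subset of a Euclidean space. The only standing hypothesis is that $f$ is bounded on compact subsets of $\mathbb R^n\times\mathbb U$. It is called *continuous in $x$* if the maps $f(\cdot,u)$ are equicontinuous as $u$ ranges over any compact set. For compact $\mathbb U'\subseteq\mathbb U$, let
$$F(x,\mathbb U'):=\bigcap_{h>0}\overline{\mathrm{co}}\,f(\mathcal B_h(x),\mathbb U').$$
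If $f$ is continuous in $x$, this set is just $\overline{\mathrm{co}}\,f(x,\mathbb U')$.

With a sampling period $\delta$, a measurable disturbance $d$ and measurement errors $e_k$, the closed loop is
$$\dot x\in F(x,\{u_k\})+d(t),\quad t\in[k\delta,(k+1)\delta],\qquad \hat x_k:=x(k\delta)+e_k, \tag{SH}$$
where $u_k$ is computed from $\hat x_k$. For bounded $d$, solutions exist locally and can be continued while they remain bounded [8]. They include all Carathéodory and Filippov solutions and need not be unique.

A *CLF* is a lower semicontinuous function $V$ with the following two properties. First, $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$. Second, there is a continuous $w$, positive off the origin, such that every compact $\mathbb X\subset\mathbb R^n\setminus\{0\}$ admits a compact $\mathbb U_{\mathbb X}\subseteq\mathbb U$ with
$$\min_{\vartheta\in F(x,\mathbb U_{\mathbb X})}\langle\zeta,\vartheta\rangle\le-w(x)\qquad\forall x\in\mathbb X,\ \zeta\in\partial_PV(x). \tag{Dec}$$
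Here $\zeta\in\partial_PV(x)$ means that $V(z)\ge V(x)+\langle\zeta,z-x\rangle-C\|z-x\|^2$ for some $C$ and all $z$ near $x$. Such a $\zeta$ satisfies
$$\langle\zeta,\vartheta\rangle\le D_\vartheta V(x):=\liminf_{t\to0^+}\frac{V(x+t\vartheta)-V(x)}{t}.$$
Hence (Dec) follows from the decay condition used in [12],
$$\inf_{\vartheta\in\overline{\mathrm{co}}f(x,\mathbb U_{\mathbb X})}D_\vartheta V(x)\le-w(x). \tag{Dini}$$

A *kernel* is a smooth function $K:\mathbb R^n\times\mathbb R^n\to[0,\infty)$. It defines the inf-convolution
$$V_K(x):=\inf_{y\in\mathbb R^n}\big(V(y)+K(x,y)\big).$$
An *InfC-feedback* is specified by a kernel, a compact set $\mathbb U^*\subseteq\mathbb U$ and a radius $\sigma\ge0$. Given a measurement $x$ and accuracies $\varepsilon,\eta$, it first finds any $y$ with
$$V(y)+K(x,y)\le V_K(x)+\varepsilon, \tag{1}$$
and sets $\zeta:=-\nabla_yK(x,y)$. It then finds any $(z,u)\in\mathcal B_\sigma(y)\times\mathbb U^*$ with
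$$\langle\zeta,f(z,u)\rangle\le\inf_{\mathcal B_\sigma(y)\times\mathbb U^*}\langle\zeta,f\rangle+\eta, \tag{2}$$
and applies $u$. The feedback of [12] corresponds to $\sigma=0$ and the *quadratic kernel* $\|x-y\|^2/(2\alpha^2)$.

## III. Work aim and contributions

The goal is the following property.

**Definition 1.** The system is *practically stabilizable by an InfC-feedback under approximate optimizers* if, for all $R>r>0$, there are an InfC-feedback and positive numbers $\bar\delta,\gamma,\nu,T,R^*$ such that the following holds. Whenever
$$0<\delta\le\bar\delta,\quad \varepsilon\le\gamma\delta,\quad\eta\le\gamma,\quad\|d(t)\|\le\nu,\quad\|e_k\|\le\nu\delta, \tag{3}$$
every maximal trajectory of (SH) with $x(0)\in\mathcal B_R$ exists on $[0,\infty)$, stays in $\mathcal B_{R^*}$ and lies in $\mathcal B_r$ for $t\ge T$. This must hold for all choices in (1) and (2). The bound $R^*$ depends only on $R$ and tends to $0$ with $R$.

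The main difficulty is that the input is selected near $y$ but acts at $x$. For the quadratic kernel, the resulting error is $\langle\zeta,f(x,u)-f(y,u)\rangle$. The known proofs absorb it by the Lipschitz condition. Without that condition it need not be small, even when $x$ and $y$ are close.

To measure the obstruction, let $g((x,y),u):=(f(x,u),f(y,u))$ and consider the *twin system*
$$\dot p\in G(p):=\bigcap_{h>0}\overline{\mathrm{co}}\,g(\mathcal B_h(p),\mathbb U_{\mathbb X}),\qquad p=(x,y)\in\mathbb X\times\mathbb X. \tag{Twin}$$
For continuous $f$, its solutions are the pairs of trajectories driven by a common relaxed control.

The *splitting time* $\tau_{\mathbb X}(s)\in(0,\infty]$ is the infimum of all $t$ for which some solution of (Twin) on $[0,t]$ has $x(0)=y(0)$ and $\|x(t)-y(t)\|\ge s$. It is infinite if there is no such solution. The *oscillation* of the CLF is
$$\mu_{\mathbb X}(s):=\sup\{V(x)-V(y):\ x,y\in\mathbb X,\ \|x-y\|\le s\}<\infty.$$

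**Assumption 1.** For every nonempty compact $\mathbb X\subset\mathbb R^n\setminus\{0\}$,
$$\Delta(\mathbb X):=\liminf_{s\to0^+}\frac{\mu_{\mathbb X}(s)}{\tau_{\mathbb X}(s)}<\min_{\mathbb X}w.$$

For Lipschitz dynamics, $\tau_{\mathbb X}\equiv\infty$ by Gronwall's lemma. The assumption is therefore automatic in the setting of [5], [12], [16].

The first **contribution** is that Assumption 1 suffices for stabilization (Theorem 1). The second is that the resulting condition on the moduli of $f$ and $V$ cannot be weakened for any sample-and-hold controller (Theorem 2).

## IV. Theoretical results

**Theorem 1.** *Let $f$ be bounded on compact sets and let $V$ be a CLF satisfying Assumption 1. Then (Sys) is practically stabilizable by an InfC-feedback under approximate optimizers. If $f$ is continuous in $x$, one can take $\sigma=0$.*

*Proof.* Step 1 constructs the kernel, using Lemma 1 of the Appendix, and fixes the parameters. Step 2 shows that the selected input produces descent on a whole neighborhood of the measured state. Step 3 follows the trajectory.

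**Step 1. Kernel and parameters**

Choose $\rho>0$ with $\alpha_2(3\rho)\le\alpha_1(r/2)$, so that $\rho\le r/6$. Put $R^*:=\alpha_1^{-1}(\alpha_2(2R))+R\ge3R$ and
$$\mathbb A:=\{2\rho\le\|x\|\le R^*\},\qquad\mathbb X:=\{\rho\le\|x\|\le R^*+\rho\}.$$
Let $\mathbb U^*:=\mathbb U_{\mathbb X}$ and $\bar w:=\min_{\mathbb X}w$. Fix $\lambda\in(\Delta(\mathbb X),\bar w)$ and set $\gamma:=(\bar w-\lambda)/10$.

The rest of the proof uses only the following properties of the kernel, for some $c>0$ and $0<s_0<s_1\le\rho$:

- **(K1)** $K(x,x)=0$ for $x\in\mathbb A$.
- **(K2)** $V(y)+K(x,y)\ge V(x)+c$ for $x\in\mathbb A$ and $\|y-x\|\ge s_0$.
- **(K3)** $\langle\nabla K(p),g(p,u)\rangle\le\lambda$ for $u\in\mathbb U^*$ and $p=(x,y)\in\mathbb X\times\mathbb X$ with $\|x-y\|\le s_1$.

To construct such a kernel, use $\Delta(\mathbb X)<\lambda$ to pick $s\in(0,\rho]$ and $\theta$ with $\mu_{\mathbb X}(s)/\lambda<\theta<\tau_{\mathbb X}(s)$. Take $\Theta$ and $s_0<s$ from Lemma 1, and let $s_1:=(s_0+s)/2$. Let $P\ge0$ be smooth, zero on $[0,s_1]$ and at least $\alpha_2(R^*)+1$ on $[s,\infty)$. Define
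$$K(x,y):=\lambda\,\Theta(x,y)+P(\|x-y\|). \tag{4}$$
Lemma 1 gives (K1) and (K3). For (K2), let $x\in\mathbb A$. If $s_0\le\|y-x\|\le s$, then $y\in\mathbb X$, so
$$V(y)+K(x,y)\ge V(x)-\mu_{\mathbb X}(s)+\lambda\theta.$$
If $\|y-x\|>s$, then $K(x,y)\ge V(x)+1$. Thus (K2) holds with $c:=\min\{1,\lambda\theta-\mu_{\mathbb X}(s)\}$.

Write $\mathbb B:=\mathcal B_{R^*+2\rho}$. Let $\bar f\ge1$ bound $\|f\|$ on $\mathbb B\times\mathbb U^*$. Let $L\ge1$ bound both $\|\nabla K\|$ and the Lipschitz constant of $\nabla K$ on $\mathbb B\times\mathbb B$. Choose $\ell>0$ with
$$4\ell\le s_1-s_0,\qquad 8L\bar f\ell\le\gamma,\qquad L\ell^2<c, \tag{5}$$
and set $\sigma:=2\ell$. If $f$ is continuous in $x$, one may instead set $\sigma:=0$, after decreasing $\ell$ so that
$$L\|f(y,u)-f(z,u)\|\le\gamma\quad\text{for } y,z\in\mathbb B,\ \|y-z\|\le2\ell,\ u\in\mathbb U^*. \tag{6}$$
Finally, put
$$\nu:=\tfrac13\min\{1,\gamma/L\},\qquad\bar\delta:=\min\{\ell/(2\bar f),\ L\ell^2/\gamma\}.$$
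From now on (3) is assumed. In particular, $\varepsilon\le L\ell^2<c$.

**Step 2. Relaxed decay condition**

Let $x\in\mathbb A$ and let $y,\zeta,z,u$ satisfy (1) and (2). By (K1), $V_K(x)\le V(x)$. By (K2), the infimum defining $V_K(x)$ can be restricted to $\mathcal B_{s_0}(x)$, and
$$\|y-x\|<s_0,\qquad\alpha_1(\|x\|-\rho)\le V_K(x)\le\alpha_2(\|x\|). \tag{7}$$

The vector $\zeta$ need not be a proximal subgradient, but it is close to one. Indeed, the function
$$V(\cdot)+K(x,\cdot)+L\|\cdot-y\|^2$$
is lower semicontinuous and coercive, so it has a minimizer $y'$. Comparing its values at $y'$ and $y$ and using (1) gives $L\|y'-y\|^2\le\varepsilon$. Hence $\|y'-y\|\le\ell$ and $y'\in\mathbb X$. Since $K$ is smooth, minimality yields
$$\zeta':=-\nabla_yK(x,y')-2L(y'-y)\in\partial_PV(y'),\qquad\|\zeta'-\zeta\|\le3L\ell.$$
By (Dec), $\langle\zeta',\vartheta\rangle\le-\bar w$ for some $\vartheta\in F(y',\mathbb U^*)\subseteq\overline{\mathrm{co}}\,f(\mathcal B_{2\ell}(y),\mathbb U^*)$. As $\|\vartheta\|\le\bar f$, it follows that
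$$\inf_{\mathcal B_{2\ell}(y)\times\mathbb U^*}\langle\zeta,f\rangle\le-\bar w+3L\bar f\ell. \tag{8}$$
If $\sigma=0$, the infimum in (2) exceeds this one by at most $\gamma$, by (6) and $\|\zeta\|\le L$. For either choice of $\sigma$, therefore,
$$\langle\zeta,f(z,u)\rangle\le-\bar w+3L\bar f\ell+2\gamma. \tag{9}$$

Next, (9) is transferred to a neighborhood of $x$. Let $\xi:=\nabla_xK(x,y)$ and $x'\in\mathcal B_{2\ell}(x)$. Both $x'$ and $z$ lie in $\mathbb X$, and $\|x'-z\|\le s_0+4\ell\le s_1$. Thus (K3) applies at $(x',z)$. The gradient of $K$ there differs from $\nabla K(x,y)=(\xi,-\zeta)$ by at most $2\sqrt2L\ell$, and $\|g\|\le\sqrt2\bar f$. Consequently,
$$\langle\xi,f(x',u)\rangle-\langle\zeta,f(z,u)\rangle\le\lambda+4L\bar f\ell.$$
Adding (9) and using $\bar w-\lambda=10\gamma$ gives
$$\langle\xi,f(x',u)\rangle\le-8\gamma+7L\bar f\ell\qquad\forall x'\in\mathcal B_{2\ell}(x). \tag{10}$$
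By convexity, the same bound holds for $\langle\xi,v\rangle$ whenever $v\in F(x',\{u\})$ and $x'\in\mathcal B_\ell(x)$.

**Step 3. Decay**

Suppose $\|\hat x_k\|\le R^*$. On the $k$-th period, a trajectory starts within $\nu\delta$ of $\hat x_k$, and its speed is at most $\bar f+\nu$ while it is in $\mathcal B_\ell(\hat x_k)$. Since $(\bar f+3\nu)\delta\le2\bar f\delta\le\ell$, it exists on the whole period, and
$$\|x(t)-\hat x_k\|\le\ell,\qquad\|\hat x_{k+1}-\hat x_k\|\le2\bar f\delta\le\ell\le\rho. \tag{11}$$

If $\hat x_k\in\mathbb A$, apply Step 2 with $x=\hat x_k$. Start from $V_K(\hat x_{k+1})\le V(y)+K(\hat x_{k+1},y)$, expand $K$ and integrate (10) along the trajectory. The disturbance and the two measurement errors contribute at most $3L\nu\delta$. With (1), (5) and (11), this gives
$$\begin{aligned}V_K(\hat x_{k+1})-V_K(\hat x_k)&\le\varepsilon+\langle\xi,\hat x_{k+1}-\hat x_k\rangle+\tfrac L2\|\hat x_{k+1}-\hat x_k\|^2\\&\le\delta\big(\gamma-8\gamma+7L\bar f\ell+3L\nu+L\bar f\ell\big)\le-5\gamma\delta.\end{aligned} \tag{12}$$
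In particular, if $\hat x_j,\dots,\hat x_k$ all lie in $\mathbb A$, then (7) and (12) imply
$$\alpha_1(\|\hat x_k\|-\rho)\le\alpha_2(\|\hat x_j\|). \tag{13}$$

***Boundedness.*** It is shown by induction that $\|\hat x_k\|\le R^*-\rho$ for all $k$. This holds for $k=0$, since $\|\hat x_0\|\le2R$. If it holds for all indices below $k$, then $\|\hat x_k\|\le R^*$ by (11). There is nothing more to prove if $\|\hat x_k\|<2\rho$.

Otherwise, let $j$ be the least index such that $\hat x_j,\dots,\hat x_k\in\mathbb A$. Either $j=0$, or $\|\hat x_{j-1}\|<2\rho$ and so $\|\hat x_j\|\le3\rho$. In both cases $\|\hat x_j\|\le2R$, and (13) gives $\|\hat x_k\|\le R^*-R+\rho\le R^*-\rho$. By (11), the trajectory exists for all time and stays in $\mathcal B_{R^*}$.

***Reaching time.*** Since $V_K\ge0$, (7) and (12) show that $\|\hat x_{k_0}\|<2\rho$ for some $k_0$ with
$$k_0\delta\le T:=\alpha_2(2R)/(5\gamma).$$
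For $k\ge k_0$, either $\|\hat x_k\|<2\rho$, or the index $j$ above is positive. In the second case $\|\hat x_j\|\le3\rho$, and (13) gives $\|\hat x_k\|\le r/2+\rho$. By (11), $\|x(t)\|\le r/2+2\rho\le r$ for all $t\ge T$. ∎

**Remark 1.** If $\Delta(\mathbb X)=0$, the choice $\lambda=\bar w/2$ gives the tolerances $\varepsilon\le\delta\bar w/20$ and $\eta\le\bar w/20$. These have the same form as two of the conditions in [12]. The further restriction on $\varepsilon$ that comes from the Dini derivatives there is absent.

The kernel can be written down when a one-sided modulus of the dynamics is known. Such a modulus may exist even if $f$ is discontinuous.

**Corollary 1.** *Let $V$ be a CLF. Suppose that every compact $\mathbb X\subset\mathbb R^n\setminus\{0\}$ admits a modulus $\omega$ with*
$$\langle x-y,f(x,u)-f(y,u)\rangle\le\|x-y\|\,\omega(\|x-y\|) \tag{14}$$
*for $u\in\mathbb U_{\mathbb X}$ and $x,y$ in a neighborhood of $\mathbb X$.*

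*(a) If $\liminf_{s\to0^+}\mu_{\mathbb X}(s)/I_\omega(s)=0$ for each $\mathbb X$, then Theorem 1 applies, with a kernel depending only on $\|x-y\|$.*

*(b) If, for each $\mathbb X$, there is a modulus $m\ge\mu_{\mathbb X}$ with $\liminf_{s\to0^+}m(s)\omega(s)/s=0$, then Theorem 1 applies with a quadratic kernel.*

*Proof.* (a) By continuity of $\omega$ and local boundedness of $f$, every $(v,v')\in G(x,y)$ satisfies $\langle x-y,v-v'\rangle\le\|x-y\|\omega(\|x-y\|)$. Along (Twin), the distance $\|x-y\|$ thus grows at a rate of at most $\omega(\|x-y\|)$ wherever it is positive. Hence $\tau_{\mathbb X}\ge I_\omega$ and $\Delta(\mathbb X)=0$.

In Step 1, choose $s$ and $\theta$ with $\mu_{\mathbb X}(s)/\lambda<\theta<I_\omega(s)$. Take a smooth $\varphi$, compactly supported in $(0,s)$, with $0\le\varphi\le1/\omega$ and $\int\varphi=\theta$. By (14), the function $\Theta(x,y):=\int_0^{\|x-y\|}\varphi$ has all the properties listed in Lemma 1.

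(b) Since $I_\omega(s)\ge s/\omega(s)$, part (a) gives $\Delta(\mathbb X)=0$. In Step 1, multiply $m$ by a large constant so that $m(\rho)\ge\alpha_2(R^*)$. Then $V(x)-V(y)\le m(\|x-y\|)$ for all $x\in\mathbb A$ and $y\in\mathbb R^n$. Choose $s\le\rho$ with $16m(s)\omega(s)/s\le\lambda/8$, and put
$$\alpha^2:=\frac{s^2}{16m(s)},\qquad s_0:=s/2,\qquad s_1:=s.$$
For $t\ge s/2$, concavity gives $m(t)\le m(2t)\le(2t/s)^2m(s)$. Hence $t^2/(2\alpha^2)-m(t)\ge m(s)$, which is (K2). Property (K1) is clear. By (14), the left side of (K3) is at most $s\omega(s)/\alpha^2\le\lambda/8$. ∎

By part (b), the unmodified feedback of [12] works for every locally Lipschitz CLF and every $f$ that is continuous in $x$. It also works when $f$ and $V$ are Hölder continuous with exponents adding up to more than one.

**Remark 2.** In case (b), the search over $z$ can be avoided even for discontinuous $f$. It suffices to fix the midpoint $z:=(x+y)/2$ and minimize $\langle\zeta,f(z,u)\rangle$ over $\mathbb U^*$ to accuracy $\eta$. To see this, add $8\bar f\ell/\alpha^2\le\lambda/4$ to (5), and note that
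$$\xi=\zeta=2(z-y)/\alpha^2=2(x-z)/\alpha^2.$$
Let $y''\in\mathcal B_{2\ell}(y)$, $x'\in\mathcal B_{2\ell}(x)$ and $u\in\mathbb U^*$. Property (K3) holds with $\lambda/8$ at both $(z,y'')$ and $(x',z)$. Therefore each of
$$\langle\zeta,f(z,u)-f(y'',u)\rangle,\qquad\langle\zeta,f(x',u)-f(z,u)\rangle$$
is at most $\lambda/4+8\bar f\ell/\alpha^2\le\lambda/2$. Together with (8), this gives (10), and Step 3 is unchanged.

Combining Theorem 1 with Lemma 2 of the Appendix extends the semi-global form of the theorem of [5] to discontinuous plants whose trajectories do not split.

**Corollary 2.** *Let $\mathbb U$ be compact, and let $\tau_{\mathbb X}\equiv\infty$ for every compact $\mathbb X\subset\mathbb R^n\setminus\{0\}$, with $\mathbb U_{\mathbb X}=\mathbb U$. Suppose the system is asymptotically controllable, in the sense that, for some $\beta\in\mathcal{KL}$, every initial state admits a solution of $\dot x\in F(x,\mathbb U)$ with $\|x(t)\|\le\beta(\|x(0)\|,t)$ for all $t\ge0$. Then a CLF exists, and the system is practically stabilizable by an InfC-feedback under approximate optimizers.*

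The next result shows that the condition in Corollary 1(a) is exact. A function is said to *have modulus* $m$ if, on each bounded set, its increments are at most a constant times $m(\|x-y\|)$. For $f$, this refers to the state variable, uniformly over compact sets of inputs.

**Theorem 2.** *For moduli $\omega$ and $m$, the following are equivalent.*

*(i) $\liminf_{s\to0^+}m(s)/I_\omega(s)=0$.*

*(ii) Whenever $f$ has modulus $\omega$ and $V$ is a CLF with modulus $m$, the system is practically stabilizable under approximate optimizers by an InfC-feedback built from $V$.*

*If (i) fails, there is a planar system with $\mathbb U=\{-1,1\}$ and the following properties. Its vector field has modulus $\omega$, and it has a CLF with modulus $m$ that satisfies (Dini). Its trajectories under piecewise constant inputs are unique in forward time. No such input steers the state $(2,0)$ into the open unit ball.*

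*Proof.* Corollary 1(a) shows that (i) implies (ii). Suppose (i) fails. Then $I_\omega$ is finite, and on each bounded interval it is at most a constant times $m$.

**Step 1. Construction**

Let $\psi(t):=\min\{\omega(t),1/2\}$ for $t\ge0$ and $\psi(t):=0$ for $t<0$. Let $\operatorname{sat}$ be the projection onto $[-1,1]$, and put
$$\kappa(t):=\int_0^{|t|}\psi,\qquad H(t):=\left|\int_0^t\frac{ds}{\psi(|s-1|)}\right|,\qquad q:=x_1-\kappa(x_2).$$
The function $\kappa$ is convex, Lipschitz and continuously differentiable. Define
$$\dot x_1=-\operatorname{sat}(q)\,\psi(|q-1|-|x_2|)+\kappa'(x_2)u,\qquad\dot x_2=u, \tag{15}$$
$$V:=H(q)+\tfrac14|x_2|,\qquad w:=\tfrac14\min\{1,|q|+|x_2|\}.$$
Along (15),
$$\dot q=-\operatorname{sat}(q)\,\psi(|q-1|-|x_2|). \tag{16}$$

Moduli are subadditive, so $\psi$ and $\kappa'$ have modulus $\omega$. Lipschitz functions have every modulus, and it follows that $f$ has modulus $\omega$. The increment of $H$ over an interval of length $s$ is at most $2\int_0^sdt/\psi(t)\le2I_\omega(s)+4s$. Hence $V$ has modulus $m$. It is also positive definite and proper, because $1/\psi\ge2$ on $(0,\infty)$.

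**Step 2. Decay condition**

The convexified velocities are $\vartheta=f(x,u)$ with $|u|\le1$. Let $x\ne0$.

*Case 1*: $q\ne1$. Near $q$, the function $H$ is Lipschitz and has one-sided derivatives, so the chain rule applies. By (16), the term $H(q)$ makes a non-positive contribution. If $x_2\ne0$, then $u=-\operatorname{sgn}x_2$ gives $D_\vartheta V\le-1/4$. If $x_2=0$, then $u=0$ gives $D_\vartheta V=-|\operatorname{sat}(q)|\le-w$.

*Case 2*: $q=1$. Now $\vartheta=(\kappa'(x_2)u,u)$. By convexity of $\kappa$, the value of $q$ at $x+t\vartheta$ is
$$1-\big(\kappa(x_2+tu)-\kappa(x_2)-\kappa'(x_2)tu\big)\le1,$$
and $H$ is increasing near $1$. If $x_2\ne0$, then $u=-\operatorname{sgn}x_2$ again gives $D_\vartheta V\le-1/4$. If $x_2=0$, take $u=1$. Since $\psi$ is concave on $[0,\infty)$ and at most $1/2$, one has $t\psi(t)/2\le\kappa(t)\le t$. For small $t>0$, therefore,
$$H(1-\kappa(t))-H(1)=-\int_0^{\kappa(t)}\frac{ds}{\psi(s)}\le-\frac{\kappa(t)}{\psi(t)}\le-\frac t2.$$
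Thus $D_\vartheta V\le-1/2+1/4=-1/4$. This proves (Dini).

**Step 3. Obstruction**

Fix $u=\pm1$, which determines $x_2(t)$, and let $a:=|q-1|-|x_2|$. Equation (16) is locally Lipschitz in $q$ wherever $a\ne0$. Suppose $a=0$ at some time, taken as $t=0$. On a short interval after it, $|x_2|$ has constant slope $\pm1$, whereas $|\dot q|\le1/2$.

If the slope is $+1$, every solution has $a\le-t/2$, so $q$ is constant. If it is $-1$, every solution has $a\ge t/2$. On $[t/2,\infty)$, the concave function $\psi$ is Lipschitz with constant equal to its right derivative at $t/2$. This constant is integrable in $t$ near $0$, so Gronwall's lemma applies. Solutions are therefore unique in forward time.

Under every piecewise constant input, $q\equiv1$ solves (16). By uniqueness, a trajectory with $q(0)\ge1$ has $q(t)\ge1$ for all $t\ge0$. Hence $x_1(t)=q(t)+\kappa(x_2(t))\ge1$. This applies to $x(0)=(2,0)$, so (ii) fails. ∎

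For $\omega(s)=s^{a}$ and $m(s)=s^{b}$ with $a,b\in(0,1]$, condition (i) reads $a+b>1$. In particular, the borderline case $a+b=1$ fails.

## V. Discussion

The inequality in Assumption 1 has to be strict. Consider the scalar system with $f(x,u)=-\operatorname{sgn}x$ for $x\ne1$ and $f(1,u)=0$. The function $V=|x|$ satisfies (Dec) with $w\equiv1$. Moreover, $\mu_{\mathbb X}(s)\le s\le\tau_{\mathbb X}(s)$, so $\Delta(\mathbb X)\le\min_{\mathbb X}w$. Yet $x\equiv1$ is a trajectory under every input.

Adapting the kernel matters as well. For a discontinuous CLF, the quadratic kernel can fail for all small $\alpha$, even with locally Lipschitz dynamics and exact optimizers. Consider
$$\dot x_1=u_1,\qquad\dot x_2=-x_2u_1+\operatorname{dist}(x_1,[1,2])\,u_2,\qquad u\in[-1,1]^2,$$
$$V=|x_1|+e^{x_1}|x_2|+2(3-x_1)\mathbf 1_O(x),\qquad O:=\{1<x_1<3,\ x_2\ne0\}.$$
This is a lower semicontinuous CLF. Indeed, $D_{f(x,u)}V(x)\le-1$ with $u=(1,0)$ on $O$, with $u=(0,-\operatorname{sgn}x_2)$ if $x_1\in\{0,3\}$ and $x_2\ne0$, and with $u=(-\operatorname{sgn}x_1,0)$ at all other $x\ne0$. Theorem 1 therefore applies.

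Now use the quadratic kernel with $\mathbb U^*=[-1,1]^2$ and $\sigma=\varepsilon=\eta=0$. While $x_1\in[1,2]$, the quantity $e^{x_1}x_2$ is conserved, so the state cannot leave the curve $x_2^2=6\alpha^2e^{3-2x_1}$. Let $x$ lie on this curve with $x_1\in[1.3,1.7]$. Every minimizer $y$ in (1) is within $O(\alpha)$ of $x$. Among such points, the infimum of the objective is $x_1+3e^{3-2x_1}+O(\alpha)$ over $y_2=0$, and $6-x_1+O(\alpha)$ over $y_2\ne0$. For small $\alpha$, this has two consequences:

- If $x_1\le1.4$, then $y\in O$ and $\zeta=\nabla V(y)$. Hence $\langle\zeta,f(y,u)\rangle=-u_1$, and the feedback selects $u_1=1$.
- If $x_1\ge1.6$, then $y_2=0$ and $\zeta_1=1$. Hence $\langle\zeta,f(y,u)\rangle=u_1$, and the feedback selects $u_1=-1$.

For every $\delta\le0.1$, the coordinate $x_1$ thus stays in $[1.3,1.7]$ forever.

The results have several limits. They are semi-global, since the kernel depends on $R$ and $r$. As in [12], condition (1) refers to the global infimum. Outside Corollary 1, the kernel relies on a compactness argument and is not explicit. Finally, Theorem 2 concerns whole regularity classes, and Assumption 1 is not claimed to be necessary for each individual plant.

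## VI. Case study

The example simulated in [12] is the nonholonomic integrator. Here it is treated analytically, after adding dry friction and an arbitrary continuous gain $a(x_1,x_2)\ge1$:
$$\dot x_1=u_1-\tfrac14\operatorname{sgn}x_1,\qquad\dot x_2=u_2-\tfrac14\operatorname{sgn}x_2,\qquad\dot x_3=a(x_1,x_2)(x_1u_2-x_2u_1),$$
with $u\in[-1,1]^2$. The vector field is discontinuous, so the results of [5], [12], [16] do not apply.

Let $s:=(x_1^2+x_2^2)^{1/2}$, and take the function from [2],
$$V=s^2+2x_3^2-2s|x_3|.$$
Where exactly one of $s$ and $x_3$ vanishes, $V$ has a concave kink and no proximal subgradient. At the remaining points $x\ne0$ it is smooth. There, choose
$$u=b_1(x_1,x_2)/s+b_2(-x_2,x_1)/s,\qquad|b_1|=|b_2|=1/\sqrt2.$$
Then $|\dot s-b_1|\le1/(2\sqrt2)$ and $\dot x_3=asb_2$. Suitable signs of $b_1$ and $b_2$ give
$$\langle\nabla V,f\rangle\le-\tfrac1{\sqrt2}\big|s-|x_3|\big|-\sqrt2\,s\,\big|s-2|x_3|\big|=:-w(x).$$
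The function $w$ vanishes only at the origin, so $V$ is a CLF.

The friction terms are non-increasing, and the other terms are continuous. Hence (14) holds on each bounded set with some modulus $\omega$. Since $V$ is locally Lipschitz, Corollary 1(b) applies with $m$ linear. By Remark 2, the plant is practically stabilized under approximate optimizers by the feedback of [12] with one change: the vector field is evaluated at the midpoint of $x$ and $y$.

## VII. Conclusion

Inf-convolution feedback under approximate optimizers was extended to locally bounded dynamics and lower semicontinuous CLFs, under a condition relating the oscillation of the CLF to the splitting time of the plant. For classes given by concave moduli of continuity, the resulting criterion is necessary and sufficient. When it fails, a CLF no longer guarantees stabilizability by any sample-and-hold controller.

## Appendix

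**Lemma 1.** *Let $s>0$ and $0<\theta<\tau_{\mathbb X}(s)$. There are $s_0\in(0,s)$ and a smooth $\Theta:\mathbb R^{2n}\to[0,\theta]$ such that*

1. *$\Theta(x,x)=0$ for $x\in\mathbb X$;*
2. *$\Theta(x,y)=\theta$ whenever $\|x-y\|\ge s_0$;*
3. *$\langle\nabla\Theta(p),g(p,u)\rangle\le1$ for $p\in\mathbb X\times\mathbb X$ and $u\in\mathbb U_{\mathbb X}$.*

*Proof.* Let $D:=\{(x,x):x\in\mathbb X\}$. For $h>0$, an *$h$-path* is a polygonal path in $\mathbb R^{2n}$, with finitely many pieces, that starts at distance less than $h$ from $D$. Each piece must have a constant velocity $g(p,u)$, with $p\in\mathbb X\times\mathbb X$ and $u\in\mathbb U_{\mathbb X}$, and must lie in the open ball of radius $h$ about this $p$. Paths of duration zero are allowed. Define
$$T_h(p):=\min\big\{\theta,\ \inf\{\text{durations of $h$-paths ending at }p\}\big\}.$$
Every sufficiently small translate of an $h$-path is an $h$-path. Hence $T_h$ is upper semicontinuous, and in particular measurable.

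It is claimed that, for some $h\in(0,s/2)$,
$$T_h(x,y)=\theta\quad\text{whenever }\|x-y\|\ge s-2h. \tag{17}$$
Otherwise, there are $h_j\to0$ and $h_j$-paths $\pi_j$ of durations $t_j<\theta$ whose endpoints have components at least $s-2h_j$ apart. Extend them as constants to $[0,\theta]$. They are uniformly bounded and have a common Lipschitz constant. Along a subsequence, $t_j\to t^*\le\theta$, $\pi_j\to\pi$ uniformly, and $\dot\pi_j\to\dot\pi$ weakly in $L^2$. The limit lies in $\mathbb X\times\mathbb X$ and starts on $D$, and the components of $\pi(t^*)$ are at least $s$ apart.

Fix $t'<t^*$ and $h'>0$. For all large $j$,
$$\dot\pi_j(t)\in\overline{\mathrm{co}}\,g(\mathcal B_{h'}(\pi(t)),\mathbb U_{\mathbb X})\quad\text{for almost every }t\le t'.$$
By Mazur's lemma, the same inclusion holds for $\dot\pi$. Letting $h'\to0$ and $t'\to t^*$ along sequences shows that $\pi$ solves (Twin) on $[0,t^*]$. Thus $\tau_{\mathbb X}(s)\le\theta$, a contradiction.

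Fix $h$ as in (17). Let $\Theta$ be the convolution of $T_h$ with a smooth probability density supported in $\mathcal B_{h/2}$. Property 1 holds because $T_h$ vanishes at distance less than $h$ from $D$. A shift of norm at most $h/2$ changes $\|x-y\|$ by less than $h$, so (17) gives property 2 with $s_0:=s-h$.

For property 3, let $v:=g(p,u)$ and $\|b\|\le h/2$, and let $t>0$ satisfy $t\|v\|<h/2$. The segment from $p+b$ to $p+b+tv$ lies in the open ball of radius $h$ about $p$. It can therefore be appended to any $h$-path ending at $p+b$, which gives
$$T_h(p+b+tv)\le T_h(p+b)+t.$$
Averaging over $b$ yields $\Theta(p+tv)\le\Theta(p)+t$. Dividing by $t$ and letting $t\to0$ completes the proof. ∎

**Lemma 2.** *If $\mathbb U$ is compact and the system is asymptotically controllable as in Corollary 2, then it has a CLF with $\mathbb U_{\mathbb X}=\mathbb U$.*

*Proof.* The construction is standard; compare [19]. By [17, Proposition 7], every $\beta\in\mathcal{KL}$ admits $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(\beta(s,t))\le\alpha_2(s)e^{-t}$. Define
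$$V(x):=\inf_\phi\ \sup_{t\ge0}\ e^t\alpha_1(\|\phi(t)\|),$$
where $\phi$ ranges over the solutions of $\dot\phi\in F(\phi,\mathbb U)$ on $[0,\infty)$ with $\phi(0)=x$. Then $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$.

Solutions with a common cost bound stay in one ball and have a common Lipschitz constant. Their locally uniform limits are solutions, by the argument used in Lemma 1, and the cost is lower semicontinuous under such limits. By the Arzelà–Ascoli theorem, the infimum is attained and $V$ is lower semicontinuous.

An optimal $\phi$ satisfies $V(\phi(t))\le e^{-t}V(x)$. Along some sequence $t_j\to0^+$, the quotients $(\phi(t_j)-x)/t_j$ converge to a vector $\vartheta\in F(x,\mathbb U)$. For every $\zeta\in\partial_PV(x)$, the proximal inequality then gives
$$\langle\zeta,\vartheta\rangle\le-V(x)\le-\alpha_1(\|x\|).$$
This is (Dec) with $w(x)=\alpha_1(\|x\|)$. ∎
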